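# The Temperature Cost of a Public Bit: Population-Free Equilibrium Selection under Incomplete Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularization makes the equilibrium of a multi-agent system unique once the temperature is high enough. For the Heterogeneous Quantal Response Equilibrium (HQRE) of a discounted incomplete-information Markov game, the available general threshold grows linearly with the number of agents. We ask what temperature is needed when agents affect one another only through a public stream of $b$ bits per round. The answer is $\Theta(\sqrt b\,(1-\gamma)^{-3/2})$. Above this temperature the HQRE is unique and logit responses converge to it linearly, for any number of agents, any finite action sets and any private information. The order is attained by aggregators that follow a preset schedule, and up to a logarithm by a single fixed aggregator. The guarantee fails if the aggregator can read the hidden state. In that case one bit per round supports multiple equilibria among $N$ agents at temperatures of order $\sqrt{N/\log N}\,/(1-\gamma)$.

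## 1 Introduction

Xie et al. (2026) model a team of language-model agents as an incomplete-information Markov game (IIMG). Each agent has a private history, and an aggregator compresses the joint action into a public token. Their DICE framework selects a convention by replacing best responses with logit responses, whose fixed points are the HQREs. It treats the size of the stream as a communication cost and the temperature as the source of stability.

Write $H=1/(1-\gamma)$ for the effective horizon. With rewards in $[0,1]$, their contraction criterion requires a temperature of order $NH^2$. The size of the stream does not appear in it. This suggests a question: *does a narrow public stream lower the temperature needed for uniqueness, and by how much?*

A counting argument suggests that it should, since a short token cannot depend strongly on many agents at once. Private information undermines this argument in two ways. First, each agent may believe in a different hidden situation, one in which it is pivotal. Second, agents remember their own actions, so an action that leaves no trace in today's token can affect later ones.

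We show that both effects are controlled when the aggregator sees only the actions and the clock. Our contributions are as follows.

- **Population-free uniqueness.** A temperature of $250\sqrt b\,H^{3/2}$ gives a unique HQRE, linear convergence and bounded regret (Theorem 2).
- **Information shares.** We divide the entropy of the stream among the agents. Each share bounds its owner's influence at every hidden history, and hence under every belief (Lemma 4).
- **Matching lower bounds.** Neither the exponent of $b$ nor that of $H$ can be improved, even when the state is public (Theorem 7).
- **A one-bit counterexample.** With a state-reading aggregator, no threshold independent of $N$ exists (Theorem 9).

**Paper organization.** Section 2 reviews related work and Section 3 defines the model. Section 4 gives the uniqueness theory and Section 5 the lower bounds. Sections 6 and 7 discuss scope and conclude. All proofs are in the appendices.

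## 2 Related Work

**Uniqueness of logit equilibria.** Quantal response equilibria and their extensive-form version are due to McKelvey and Palfrey (1995, 1998). Sun et al. (2024) prove linear convergence in static games above temperature $2\sum_i|\mathcal A_i|$. Wang (2026) gives a sharp spectral condition for affine logit systems. Blevins and Jeong (2026) treat continuous-time games with an observed state, under a condition involving the rivals' total move rate. Like them, we first find an invariant set and then prove a contraction.

The closest criterion is that of Xie et al. (2026). Their sensitivity lemma couples two continuations from a common hidden configuration, which leaves out the change in an agent's posterior. We treat that term explicitly and use none of their theorems.

**Pivotality and monitoring.** Mailath and Postlewaite (1990), Fudenberg et al. (1998) and Al-Najjar and Smorodinsky (2000) show that few independent agents can be pivotal. The closest idea to ours is due to Sugaya and Wolitzky (2026). They bound total incentives in noisy repeated games by the channel capacity of monitoring, and we borrow their use of mutual information as a shared budget. Their conclusion is that play is approximately myopic. Exact uniqueness additionally requires a bound on how incentives change with policies and beliefs. Kearns and Mansour (2002) assume that each agent has small influence on an aggregate; we make no such assumption.

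**Techniques.** Our shares are Banzhaf (1965) values. The random subset in Lemma 4 is a decoupling device (de la Peña and Giné, 1999), and the one-sided estimate in Lemma 5 is in the style of Marton (1996). The lower bounds use the mean-field feedback of Brock and Durlauf (2001). The last construction resembles belief contagion (Morris et al., 1995).

## 3 Coordination through a Bounded Public Stream

### 3.1 Games and aggregators

There are $N$ agents, a discount factor $\gamma\in(0,1)$, and finite sets of states, actions and private observations. The initial state and observations have an arbitrary joint law.

**Definition 1 ($b$-bit game).** Let $b\ge1$ and $|\mathcal Y|\le2^b$. In round $t$ the agents simultaneously choose $\mathbf a^t=(a_i^t)_i$, and the token $y^t=G_t(\mathbf a^t)\in\mathcal Y$ is published. Agent $i$ receives $r_i^t=\phi_i(s^t,y^t)\in[0,1]$. The next state and observations are drawn as
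$$(s^{t+1},\mathbf o^{t+1})\sim\mathcal P(\cdot\mid s^t,y^t).$$
The aggregator is *scheduled* if $(G_t)$ is any preset sequence of maps, and *fixed* if $G_t\equiv G$.

With a fixed aggregator this is the IIMG of Xie et al. under one restriction: the kernel sees actions only through the token. Without that restriction, actions could bypass the stream and $b$ would constrain nothing. In Section 5.2 we also consider *state-reading* aggregators, $y^t=G(s^t,\mathbf a^t)$.

### 3.2 Policies and HQRE

Agent $i$ has perfect recall, with information state
$$h_i^t=(o_i^0,a_i^0,y^0,r_i^0,\dots,o_i^t).$$
The *full history* $x^t$ records everything realized before the actions of round $t$. We consider only histories that are possible under uniform play, and policies with full support. We write $\pi_i(h)$ for the action distribution at $h$.

Let $Q_i^\pi(h_i^t,a)=\mathbb E_\pi[\sum_{s\ge t}\gamma^{s-t}r_i^s\mid h_i^t,\,a_i^t=a]$. Temperatures $\alpha_{i,t}(h_i^t)\ge\alpha_{\min}>0$ may depend arbitrarily on the information state. An HQRE is a fixed point of the logit map
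$$(\mathcal B\pi)_i(a\mid h_i^t)\ \propto\ \exp\big(Q_i^\pi(h_i^t,a)/\alpha_{i,t}(h_i^t)\big).$$
Welfare $W(\pi)$ is the sum of the agents' expected discounted rewards.

The *critical temperature* $\alpha^\star_{\rm sch}(b,\gamma)$ is the supremum of $\alpha_{\min}$ over all scheduled $b$-bit games and temperature assignments with more than one HQRE. The supremum includes all population sizes. We define $\alpha^\star_{\rm fix}\le\alpha^\star_{\rm sch}$ in the same way for fixed aggregators.

### 3.3 Policy geometry

Let $u_i$ be uniform on $\mathcal A_i$, and let $u$ denote uniform play. For functions and distributions on $\mathcal A_i$, put
$$\|f\|^2=\operatorname{Var}_{u_i}(f),\qquad \chi(p,p')=\sum_a\frac{(p(a)-p'(a))^2}{u_i(a)}.$$
A distribution $p$ is *tame* if $u_i/2\le p\le2u_i$. A policy is tame if all its action distributions are. With $\beta=(1+\gamma)/2$, define
$$\zeta_t=\mathbb E_\pi\sum_i\chi\big(\pi_i(h_i^t),\sigma_i(h_i^t)\big),\qquad D(\pi,\sigma)=\sum_{t\ge0}\beta^t\zeta_t .$$

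Given a full history $x$ at time $t$, draw an independent time $\tau\ge t$ with $\Pr(\tau\ge s)=\gamma^{s-t}$. Let $P_x^\pi$ be the law of $\tau$ and of play from $x$ through round $\tau$. Set
$$q_i^\pi(x,a)=\mathbb E_x^\pi[r_i^\tau\mid a_i^t=a]\in[0,1].$$
If $\nu_h^\pi$ is the posterior over full histories at the information state $h$, then
$$Q_i^\pi(h,\cdot)=H\sum_x\nu_h^\pi(x)\,q_i^\pi(x,\cdot).\tag{1}$$

## 4 Population-Free Theory: HQRE Uniqueness and Convergence

### 4.1 The guarantee

**Theorem 2 (Uniqueness from bandwidth).** *Consider a $b$-bit game with a fixed or scheduled aggregator. If*
$$\alpha_{\min}\ \ge\ 250\,\sqrt b\,H^{3/2},\tag{2}$$
*then there is exactly one HQRE $\pi^\star$. The iterates $\sigma^0=u$, $\sigma^{k+1}=\mathcal B\sigma^k$ satisfy*
$$D(\pi^\star,\sigma^k)\le\frac{2^{-k}}{100},\qquad \sum_{k\ge0}\big|W(\pi^\star)-W(\sigma^k)\big|\le NH .$$
*The same conclusions hold if $b$ is replaced by $N$ in (2).*

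The proof is in Appendix A.5. Uniqueness holds among all history-dependent policies. By the last sentence of the theorem, the threshold is never worse in order than $NH^2$.

For the rest of this section we assume (2) and set $\kappa=H/\alpha_{\min}$. Thus $\kappa^2bH\le1/62500$.

### 4.2 Information shares

Let $\mathbf a$ be a uniform joint action, and let $J$ be a uniformly random subset of the agents other than $i$. Agent $i$'s *share* of round $t$ is
$$\epsilon_{i,t}=\mathbb E_J\,I\big(a_i;G_t(\mathbf a)\mid\mathbf a_J\big).$$
This is its Banzhaf value in the coalitional game $J\mapsto I(\mathbf a_J;G_t(\mathbf a))$. To account for memory, we add a discounted part of later shares:
$$e_{i,t}=\epsilon_{i,t}+(1-\beta)\sum_{s>t}\beta^{s-t}\epsilon_{i,s}.$$

**Lemma 3 (Budget).** *For all $i$ and $t$, we have $\sum_j e_{j,t}\le4b$ and $\sum_{s>t}\gamma^{s-t}e_{i,s}\le4He_{i,t}$.*

Put $d_{i,t}=64\kappa^2e_{i,t}$. Let $\mathcal K$ be the set of tame policies with $\chi(\sigma_i(h_i^t),u_i)\le d_{i,t}$ at every information state. By Lemma 3,
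$$\sum_i d_{i,t}\le\delta:=256\kappa^2b,\qquad \delta H\le1/200.\tag{3}$$

**Lemma 4 (Influence at every history).** *For every $\sigma\in\mathcal K$, agent $i$ and full history $x$ at time $t$,*
$$\|q_i^\sigma(x,\cdot)\|^2\le16\,e_{i,t}.$$
*Consequently $\mathcal B$ maps $\mathcal K$ into itself.*

Both proofs are in Appendix A.2. The right side does not depend on $x$. The bounds therefore remain summable when each agent believes in a different hidden history.

### 4.3 Sensitivity through a narrow channel

Contraction also requires control of changes in values. Agents have different rewards, so ordinary orthogonality would lose a factor of $N$. The next inequality replaces that factor by the information in the channel.

**Lemma 5 (Bessel inequality through a channel).** *Let $a_1,\dots,a_N$ be independent and finitely valued. Let $Z$ be countably valued and $S\ge0$ bounded, with any joint law of $(\mathbf a,Z,S)$. For any functions $f_i$ with values in $[0,1]$,*
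$$\sum_i\operatorname{Var}\big(\mathbb E[Sf_i(Z)\mid a_i]\big)\le\big(16+10\,I(\mathbf a;Z)\big)\,\mathbb ES^2 .$$

**Lemma 6 (Value sensitivity).** *Let $\pi$ be tame, $\sigma\in\mathcal K$, and $x$ a full history at time $t$. Put*
$$\Delta(x)=\sum_{s\ge t}\gamma^{s-t}\,\mathbb E_\pi\Big[\sum_i\chi\big(\pi_i(h_i^s),\sigma_i(h_i^s)\big)\,\Big|\,x\Big].$$
*Then $\sum_i\|q_i^\pi(x,\cdot)-q_i^\sigma(x,\cdot)\|^2\le1600\,b\,\Delta(x)$.*

The proofs are in Appendices A.3 and A.4. Only $\sigma$ has to lie in $\mathcal K$. This is what lets us exclude equilibria far from $\mathcal K$.

> **Main result.** Lemma 6 bounds the effect of future play on values, and Lemma 4 bounds the effect of past play on values through beliefs. Each effect is of order $b$ per round and extends over about $H$ rounds. The logit map therefore contracts when $\kappa^2bH$ is small.

## 5 Lower Bounds: Bandwidth and Hidden Routing

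### 5.1 The bandwidth law is tight

**Theorem 7 (Multiplicity below the threshold).** *There is an absolute constant $c>0$ such that, for all $\gamma\in[1/2,1)$:*

*(a) $\alpha^\star_{\rm sch}(b,\gamma)\ge c\sqrt b\,H^{3/2}$ for every $b\ge1$;*

*(b) $\alpha^\star_{\rm fix}(b,\gamma)\ge c\sqrt{b/\log H}\;H^{3/2}$ for every $b\ge6\log_2H$.*

*The witnessing games have a publicly observed state and a constant temperature.*

The proof is in Appendix B.2. Over one horizon the stream can collect about $bH$ votes. Each voter can have a stake of order $H$, and a majority amplifies a small bias by $\sqrt{bH}$.

**Corollary 8 (Critical temperature).** *Uniformly over $b\ge1$ and $\gamma\in[1/2,1)$,*
$$\alpha^\star_{\rm sch}(b,\gamma)=\Theta\big(\sqrt b\,(1-\gamma)^{-3/2}\big).$$
*For $b\ge6\log_2H$, the same holds for $\alpha^\star_{\rm fix}$ up to a factor $O(\sqrt{\log H})$.*

This combines Theorems 2 and 7.

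### 5.2 State-reading aggregators

**Theorem 9 (One bit with hidden routing).** *There are absolute constants $c>0$ and $N_0$ with the following property. For all $\gamma\in[1/2,1)$ and $N\ge N_0$, some $N$-agent game with binary actions, $|\mathcal Y|=2$ and a state-reading aggregator has at least two HQREs at a constant temperature*
$$\alpha\ge cH\sqrt{N/\log N}.$$

The proof is in Appendix B.3. In one rare hidden state, every member of a large group assigns constant probability to being the sole decision maker. A small change in the likelihood of a signal then moves the whole group. The group's majority becomes the next group's signal, so the change is amplified.

> **Implication.** The action-only form of $G$ is more than a notational convenience. It fixes each agent's share of the stream before any private information arrives. Hidden routing lets many agents each expect to own the same bit.

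## 6 Further Discussions

**What is not settled.** A factor $\sqrt{\log H}$ remains between our bounds for fixed aggregators. The construction in Theorem 7(b) also uses about $4H$ actions per agent. We have not determined the dependence on $H$ for a fixed aggregator with binary actions.

**Scope.** We use the logit definition of HQRE with unregularized action values, as in the main text of Xie et al. We make no claim about the variant in which future entropy bonuses enter $Q_i$.

The constants are not optimized, and the gain concerns large populations. At the temperature in (2), play is close to uniform. Theorem 7 shows that a guarantee based only on $b$ and $\gamma$ cannot use a much lower temperature.

## 7 Conclusion

When agents interact through an aggregator that does not read the hidden state, the temperature needed for a unique HQRE is controlled by the bandwidth of the stream. It grows as the square root of the number of bits, however many agents there are and whatever they privately know. Giving the aggregator access to the hidden state brings back the dependence on population, even with a one-bit stream.

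## Appendix A. Proofs for Section 4

### A.1 Standard inequalities

Information quantities are in nats, so a token has entropy at most $b$. We use the chain rule for KL divergence and the following facts.

**(F1)** $\|p-p'\|_1^2\le2\,\mathrm{KL}(p\|p')$ and $\sum(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$.

**(F2)** For independent $a_i$, we have $\sum_iI(a_i;Z)\le I(\mathbf a;Z)$ and $\sum_i\operatorname{Var}(\mathbb E[S\mid a_i])\le\mathbb ES^2$.

**(F3)** $\mathrm{KL}(p\|u_i)\le\chi(p,u_i)$. If $p'$ is tame, then $\mathrm{KL}(p\|p')\le2\chi(p,p')$.

**(F4)** Let $f,g:\mathcal A_i\to[0,1]$ and $0\le\lambda\le\ln2$. Then $p\propto e^{\lambda f}$ and $p'\propto e^{\lambda g}$ are tame, and $\chi(p,p')\le4\lambda^2\|f-g\|^2$.

For (F4), tameness follows from $e^{-\lambda}\le p/u_i\le e^\lambda$. The path $p_\theta\propto e^{\lambda(g+\theta(f-g))}$, $\theta\in[0,1]$, is also tame. Hence
$$\sum_a\dot p_\theta(a)^2/u_i(a)\le2\lambda^2\operatorname{Var}_{p_\theta}(f-g)\le4\lambda^2\|f-g\|^2 .$$
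Integrating the speed gives the bound.

By (1), fact (F4) applies to every logit response with some $\lambda\le\kappa$. In particular, every HQRE is tame.

### A.2 Shares and influence (Proofs of Lemmas 3 and 4)

*Proof of Lemma 3.* Let $J$ now be a uniform subset of all agents. Applying (F2) conditionally on $\mathbf a_J$ gives
$$\sum_i\epsilon_{i,t}=2\,\mathbb E_J\sum_{i\notin J}I(a_i;G_t(\mathbf a)\mid\mathbf a_J)\le2b .$$
Hence $\sum_ie_{i,t}\le4b$.

Next, note that $\beta-\gamma=1-\beta=1/(2H)$. For $v>t$, the coefficient of $\epsilon_{i,v}$ in $\sum_{s>t}\gamma^{s-t}e_{i,s}$ is at most
$$\beta^{v-t}\Big(1+(1-\beta)\sum_{k\ge1}(\gamma/\beta)^k\Big)=(1+\gamma)\beta^{v-t}.$$
Since $\sum_{v>t}\beta^{v-t}\epsilon_{i,v}\le2He_{i,t}$, the second claim follows. ∎

*Proof of Lemma 4.*

**Step 1: remove the agent's own future policy.** Define $\tilde q(a)$ like $q_i^\sigma(x,a)$, but with agent $i$ playing uniformly after round $t$. Condition on $a_i^t=a$. By (F3) and Lemma 3, the KL divergence of the original continuation from the modified one is at most
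$$\sum_{s>t}\gamma^{s-t}d_{i,s}\le256\kappa^2He_{i,t}\le e_{i,t}.$$
By (F1), $|q_i^\sigma(x,a)-\tilde q(a)|\le\sqrt{e_{i,t}}$.

**Step 2: decouple the other agents.** Let $L_j=\prod_{s=t}^\tau\sigma_j(a_j^s\mid h_j^s)/u_j(a_j^s)$. For a set $J$ not containing $i$, put $\Lambda_J=\prod_{j\in J}(2L_j-1)$. Since $L_j=\frac12+\frac12(2L_j-1)$, we have $\prod_{j\ne i}L_j=\mathbb E_J\Lambda_J$. Therefore
$$\tilde q(a)=\mathbb E_J\,\mathbb E_x^u[\,r_i^\tau\Lambda_J\mid a_i^t=a\,].\tag{4}$$

**Step 3: bound the signed weights.** Let $\psi(L)=8L^2-12L+5$. Then $\psi(1)=1$, and
$$\psi(L)-(2L-1)^2=4(L-1)^2,\qquad \tfrac54\psi(L)-L^2=(3L-\tfrac52)^2 .$$
If $\xi$ has mean $1$ and variance at most $d$, it follows that
$$\mathbb E\psi(L\xi)\le\psi(L)+8L^2d\le(1+10d)\,\psi(L).$$

Condition on $\tau$ and $a_i^t$. Under uniform play, the round-$s$ factors of the $L_j$, $j\in J$, are independent given the past. They have mean $1$ and variances at most $d_{j,s}$. Each round therefore multiplies the expectation of the running product $\prod_{j\in J}\psi(L_j)$ by at most $e^{10\delta}$.

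The number of rounds is geometric with mean $H$. Using (3),
$$\mathbb E_x^u[\Lambda_J^2\mid a_i^t]\le\mathbb E\,e^{10\delta(\tau-t+1)}=\frac1{1-H(1-e^{-10\delta})}\le2.\tag{5}$$

**Step 4: apply the share.** The variable $r_i^\tau\Lambda_J$ is determined by $x$, $\mathbf a_J^t$, $y^t$, $\tau$ and the events after round $t$. Under uniform play, the law of those later events depends on $\mathbf a^t$ only through $y^t$. Hence
$$g=\mathbb E_x^u[r_i^\tau\Lambda_J\mid\mathbf a^t]$$
is a function of $(\mathbf a_J^t,y^t)$.

Let $p$ be the law of this pair, and $p_a$ its law given $a_i^t=a$. By (5), $g$ has second moment at most $2$ under each. Cauchy–Schwarz and (F1) give
$$\Big(\sum g\,(p_a-p)\Big)^2\le\sum g^2(\sqrt{p_a}+\sqrt p)^2\cdot\sum(\sqrt{p_a}-\sqrt p)^2\le8\,\mathrm{KL}(p_a\|p).$$
The average of the right side over $a$ is $8I(a_i;G_t(\mathbf a)\mid\mathbf a_J)$, because $a_i$ and $\mathbf a_J$ are independent. By (4) and convexity, $\|\tilde q\|^2\le8\epsilon_{i,t}$. With Step 1,
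$$\|q_i^\sigma(x,\cdot)\|\le(\sqrt8+1)\sqrt{e_{i,t}}\le4\sqrt{e_{i,t}}.$$

By (1), the same bound holds for $Q_i^\sigma(h,\cdot)/H$. Applying (F4) with a constant second function gives $\chi((\mathcal B\sigma)_i(h),u_i)\le64\kappa^2e_{i,t}$. Thus $\mathcal B\sigma\in\mathcal K$. ∎

### A.3 The channel inequality (Proof of Lemma 5)

We may assume $\mathbb ES^2=1$. Round $S$ at random to a neighboring integer $\tilde S$, with $\mathbb E[\tilde S\mid\mathbf a,Z,S]=S$. Then $\mathbb E\tilde S^2\le5/4$ and $\mathbb E\tilde S\le1$.

Among laws on the nonnegative integers with a given mean, the geometric law maximizes entropy. So $\tilde S$ has entropy at most $\ln4$, and
$$I(\mathbf a;Z,\tilde S)\le I(\mathbf a;Z)+\ln4 .$$

Fix $i$. Let $p(z,k)$ be the law of $(Z,\tilde S)$, and $p_a$ its law given $a_i=a$. Put $m_a=\sum_{z,k}k\,(p-p_a)_+$. Since $0\le f_i\le1$,
$$-m_a\ \le\ \sum_{z,k}kf_i(z)(p_a-p)\ \le\ \sum_{z,k}k\,(p_a-p)_+=\mathbb E[S\mid a_i=a]-\mathbb ES+m_a .$$
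The second expression equals $\mathbb E[Sf_i(Z)\mid a_i=a]-\mathbb E[Sf_i(Z)]$.

Moreover, $(p-p_a)_+\le2\sqrt p\,|\sqrt p-\sqrt{p_a}|$. Cauchy–Schwarz and (F1) then give $m_a^2\le5\,\mathrm{KL}(p_a\|p)$. Consequently
$$\operatorname{Var}\big(\mathbb E[Sf_i(Z)\mid a_i]\big)\le2\operatorname{Var}\big(\mathbb E[S\mid a_i]\big)+10\,I(a_i;Z,\tilde S).$$
Sum over $i$, apply (F2), and use $2+10\ln4<16$. ∎

### A.4 Value sensitivity (Proof of Lemma 6)

Write $P=P_x^\pi$, $P'=P_x^\sigma$ and $\Delta=\Delta(x)$. The two laws have the same countable support. Under each, the coordinates of $\mathbf a^t$ are independent. By the chain rule and (F3), $\mathrm{KL}(P\|P')\le2\Delta$.

**Step 1: information about the current actions.** Let $Z=(\tau,y^t,s^{t+1},y^{t+1},\dots,s^\tau,y^\tau)$. Every $r_i^\tau$ is a function of $Z$.

Under uniform play, the law of $Z$ given $\mathbf a^t$ depends only on $y^t$. So for $R\in\{P,P'\}$,
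$$I_R(\mathbf a^t;Z)\le b+I_R(\mathbf a^t;Z\mid y^t)\le b+\mathbb E_R\,\mathrm{KL}\big(R(Z\mid\mathbf a^t)\,\|\,P_x^u(Z\mid y^t)\big)\le b+\mathrm{KL}(R\|P_x^u).$$
The last divergence is at most $2\Delta+2\delta H$, by (F3), (3) and $\chi(\pi_i,u_i)\le2\chi(\pi_i,\sigma_i)+2\chi(\sigma_i,u_i)$. Hence
$$16+10\,I_R(\mathbf a^t;Z)\le27b+20\Delta .$$

**Step 2: split the change of measure.** Put $S=(1-P'/P)_+$ and $S'=(1-P/P')_+$, so that $P-P'=SP-S'P'$. Let
$$\eta=\mathbb E_PS^2+\mathbb E_{P'}S'^2=\sum\frac{(P-P')^2}{\max(P,P')}.$$
Then $\eta\le2$, and (F1) gives $\eta\le4\,\mathrm{KL}(P\|P')\le8\Delta$.

Define $A_i(a)=\mathbb E_P[Sr_i^\tau\mid a_i^t=a]$ and $A_i'(a)=\mathbb E_{P'}[S'r_i^\tau\mid a_i^t=a]$. Variance under $u_i$ is at most twice the variance under a tame law. Lemma 5 therefore gives
$$\sum_i\big(\|A_i\|^2+\|A_i'\|^2\big)\le2(27b+20\Delta)\,\eta\le512\,b\Delta.\tag{6}$$

**Step 3: recombine.** Let $\rho_i(a)=\sigma_i(a\mid h_i^t)/\pi_i(a\mid h_i^t)$. Integrating $r_i^\tau\mathbf 1\{a_i^t=a\}$ against $P-P'=SP-S'P'$ yields $q_i^\pi-\rho_iq_i^\sigma=A_i-\rho_iA_i'$. Equivalently,
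$$q_i^\pi-q_i^\sigma=A_i-A_i'+(\rho_i-1)(q_i^\sigma-A_i').$$
Here $0\le q_i^\sigma-A_i'\le1$. Tameness of $\pi$ gives $\sum_i\mathbb E_{u_i}(\rho_i-1)^2\le4\Delta$. The sum in the lemma is thus at most $3(512b+4)\Delta\le1600\,b\Delta$. ∎

### A.5 Uniqueness and convergence (Proof of Theorem 2)

**Existence.** The set $\mathcal K$ is nonempty, convex and compact in the product topology. Each posterior is a ratio of polynomials in finitely many policy coordinates, with positive denominator. Each $q_i^\pi(x,a)$ is a uniform limit of polynomials. So $\mathcal B$ is continuous on $\mathcal K$. Lemma 4 and the Schauder–Tychonoff theorem give an HQRE $\pi^\star\in\mathcal K$.

**Contraction.** Let $\pi$ be any HQRE, and let $\sigma\in\mathcal K$. For $h=h_i^t$, equation (1) gives
$$\frac{Q_i^\pi(h,\cdot)-Q_i^\sigma(h,\cdot)}H=\sum_x\nu_h^\pi(x)\,(q_i^\pi-q_i^\sigma)(x,\cdot)+\sum_x(\nu_h^\pi-\nu_h^\sigma)(x)\,q_i^\sigma(x,\cdot).$$
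For each term we take the squared seminorm, average under $\pi$, and sum over $i$.

By Jensen's inequality and Lemma 6, the first term contributes at most $1600b\sum_{s\ge t}\gamma^{s-t}\zeta_s$.

By Lemma 4, the second term has squared seminorm at most $16e_{i,t}\|\nu_h^\pi-\nu_h^\sigma\|_1^2$. Since $h$ is a function of $x^t$, the chain rule with (F1) and (F3) gives
$$\mathbb E_\pi\|\nu_h^\pi-\nu_h^\sigma\|_1^2\le2\,\mathrm{KL}\big(\mathrm{Law}_\pi(x^t)\,\|\,\mathrm{Law}_\sigma(x^t)\big)\le4\sum_{s<t}\zeta_s .$$
By Lemma 3, this term contributes at most $256b\sum_{s<t}\zeta_s$.

Now use $\pi=\mathcal B\pi$ and (F4):
$$D(\pi,\mathcal B\sigma)\le4\kappa^2b\sum_t\beta^t\Big(3200\sum_{s\ge t}\gamma^{s-t}\zeta_s+512\sum_{s<t}\zeta_s\Big).$$
Both $\sum_{t\le s}\beta^t\gamma^{s-t}$ and $\sum_{t>s}\beta^t$ are at most $2H\beta^s$. Therefore
$$D(\pi,\mathcal B\sigma)\le29696\,\kappa^2bH\;D(\pi,\sigma)\le\tfrac12D(\pi,\sigma).$$

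**Uniqueness.** The iterates $\sigma^k$ stay in $\mathcal K$, and $D(\pi,u)$ is finite because $\pi$ is tame. Hence $D(\pi,\sigma^k)\to0$. Every information state has positive probability under $\pi$, so $\sigma^k\to\pi$ coordinatewise. The sequence $\sigma^k$ does not depend on $\pi$, and so $\pi=\pi^\star$.

**Rate and regret.** By (3), $D(\pi^\star,u)\le2H\delta\le1/100$, which gives the rate.

Stop the whole game at a geometric time $\tau$ as in Section 3.3. The KL divergence between the stopped laws under $\pi^\star$ and $\sigma^k$ is at most $2D(\pi^\star,\sigma^k)$. Each agent's return equals $H\,\mathbb Er_i^\tau$, so by (F1) the two returns differ by at most $H2^{-k/2}/10$. Summing over $i$ and $k$ gives the welfare bound.

**Replacing $b$ by $N$.** The size of the alphabet was used only in Lemma 3 and in (6). For the first, replace each $\epsilon_{i,t}$ by $\min\{\epsilon_{i,t},1\}$. These numbers sum to at most $N$, and $\|\tilde q\|^2\le8\epsilon_{i,t}$ remains true because $\tilde q\in[0,1]$. For (6), use the trivial bound $\operatorname{Var}(\mathbb E[Sf_i\mid a_i])\le\mathbb ES^2$ for each agent. The rest is unchanged. ∎

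## Appendix B. Proofs for Section 5

### B.1 Amplification by majority

Let $M_k(\mu)$ be the expected sign of a sum of $k$ independent $\pm1$ variables of mean $\mu$, with $\operatorname{sign}0=0$. The function $M_k$ is odd and nondecreasing. We claim that
$$M_k(\mu)\ge\tfrac14\min\{1,\sqrt k\,\mu\}\qquad(0\le\mu\le1).\tag{7}$$

For $k=2j+1$, we have $M_k'(\mu)=k\binom{2j}j4^{-j}(1-\mu^2)^j$. Here $\binom{2j}j4^{-j}\ge(2k)^{-1/2}$, and $(1-\mu^2)^j\ge1/2$ when $\mu\le k^{-1/2}$. This proves (7) for odd $k$, with $8^{-1/2}$ in place of $1/4$.

For even $k\ge2$, we have $M_k=M_{k-1}$. Indeed, the last variable changes the sign only by creating a tie, and ties arise equally often from the two sides. Since $k-1\ge k/2$, (7) follows.

We also use the following identity. With actions $\pm1$, a logit response has mean $\tanh\big((Q(+)-Q(-))/(2\alpha)\big)$.

### B.2 Alternating electorates (Proof of Theorem 7)

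**The game.** Divide time into blocks of $\ell=\lfloor H\rfloor\ge2$ rounds. Two teams of $n$ agents are on duty in alternate blocks. An agent on duty may be *heard* with a sign. Its vote $v_i$ is the first sign with which it is heard in the block, and is $0$ if it is never heard.

Let $z_g$ be the sign of the sum of the votes in block $g$. An agent on duty in block $g$, with vote $v_i$ there, earns $(1+v_iz_{g+1})/2$ in every round of block $g+2$. All other rewards are $1/2$. The public state stores the clock modulo $2\ell$ and the votes of the current and two preceding blocks.

The two parts of the theorem use different aggregators.

- **(a)** Actions are $\pm1$, and $n=\ell\lfloor b\rfloor$. Each token reports the actions of $\lfloor b\rfloor$ agents on duty. The schedule hears each of them once per block.
- **(b)** Each team consists of $p=\lfloor b/(2\log_2(2\ell+1))\rfloor\ge1$ ordered lines of $\ell$ agents, so $n=p\ell$. Each agent has the actions $+$ and $-$, and $4\ell-2$ silent actions. For each of the $2p$ lines, the token gives the first non-silent agent and its sign, or reports silence. This is a fixed map with $(2\ell+1)^{2p}\le2^b$ values.

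In (a), $n$ is of order $bH$. In (b), it is of order $bH/\log H$. It therefore suffices to produce multiplicity at a temperature of order $H\sqrt n$.

**Small $n$.** Suppose $n<10^{10}$. We use a different game, with two agents, actions $\pm1$ and $G(\mathbf a)=a_1a_2$. Both agents earn $\mathbf 1\{y^0=1\}$ in every round. Symmetric HQREs correspond to solutions of $m=\tanh(Hm/(2\alpha))$. There are three solutions whenever $\alpha<H/2$, which suffices.

From now on let $n\ge10^{10}$, $\theta=n^{-1/2}$ and $\alpha=H\sqrt n/60000$. Then $H/\alpha\le\ln2$, so all logit responses are tame.

**An invariant family.** Call an agent *eligible* if it is on duty, has not voted in this block and, in case (a), is scheduled in this round. Let $\mathcal C$ consist of the policies with the following properties.

- Ineligible agents play uniformly.
- An eligible agent uses a tame distribution with $\pi(+)\ge e^\theta\pi(-)$.
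- That distribution depends only on the agent's index in its team, the position in the block and the set of teammates who have voted.

The set $\mathcal C$ is nonempty, convex, compact and finite-dimensional. Under a policy in $\mathcal C$, the votes of different blocks are independent and identically distributed. Write $m=\mathbb Ez_g$.

In (b), each agent speaks with probability between $1/(4\ell)$ and $1/\ell$. An eligible agent who speaks is thus heard with probability $\rho\ge(1-1/\ell)^{\ell-1}\ge1/e$. It votes during the block with probability at least $1-e^{-1/(4e)}\ge1/12$. In (a), both probabilities equal $1$.

Signs do not affect later play. Conditional on who speaks when, the $k$ nonzero votes are therefore independent, with means at least $\tanh(\theta/2)\ge\theta/3$. By monotonicity and (7),
$$m\ge\mathbb E\,M_k(\theta/3)\ge\frac{\mathbb Ek}{12n}\ge\frac1{144}.$$

**The response.** An agent's rewards involve only its own votes and the other team's majorities. Ineligible agents can affect neither, so their logit response is uniform.

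For an eligible agent in round $t$ of block $g$,
$$Q_i(h,a)=C(h)+\tfrac12w_t\,m\,\mathbb E[v_i\mid h,a],\qquad w_t=\sum_{s\in\text{block }g+2}\gamma^{s-t},$$
where $C(h)$ does not depend on $a$. Since $\gamma^H\ge1/4$ and $\ell\ge H/2$, we have $w_t\ge H/128$.

The conditional expectation depends on $h$ only through the data allowed in $\mathcal C$. If the agent is not heard, the actions $+$ and $-$ lead to the same law of its later vote. Hence
$$Q_i(h,+)-Q_i(h,-)=w_tm\rho\ge\frac H{128\cdot144\,e}\ge\alpha\theta .$$
Thus $\mathcal B$ maps $\mathcal C$ continuously into itself. Brouwer's theorem gives an HQRE in $\mathcal C$, and it is not uniform. Uniform play gives $m=0$, makes every agent indifferent, and is a second HQRE. ∎

### B.3 A cascade of beliefs (Proof of Theorem 9)

**The game.** Let $L=\lceil\log_2N\rceil$, and let $n$ be the largest odd integer at most $(N-1)/L$. There is an initiator $0$, and there are agents $(k,j)$ for $1\le k\le L$ and $1\le j\le n$. Any remaining agents are ignored and earn nothing. All actions are $\pm1$. For large $N$, set
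$$\lambda=\frac{400}{\sqrt n}\le1,\qquad \alpha=\frac{\gamma H}{2\lambda}\ge\frac{H\sqrt n}{1600},\qquad \bar\mu=\tanh(\lambda/2).$$

Nature chooses $\omega$ uniformly from $\{0\}\cup\{(k,j)\}$. The initiator learns whether $\omega=0$. Agent $(k,j)$ learns whether $\omega\in\{0,(k,j)\}$.

In each round $k=0,\dots,L$, the aggregator computes a sign $z_k$ as follows.

- If $\omega=0$, then $z_0$ is the initiator's action. For $k\ge1$, $z_k=-z_{k-1}\operatorname{sign}\sum_j\tilde a_{k,j}$. Here $\tilde a_{k,j}$ is the current action of agent $(k,j)$, independently overwritten by $-1$ with probability $\bar\mu/(1+\bar\mu)$.
- If $\omega=(k,j)$, then $z_k$ is that agent's action in round $k$. All the other signs are fair coins.

The token is $y^k=z_k\xi_k$, where $\xi_k$ is an independent fair sign. Later tokens are constant. All coins are stored in the hidden state, so the next state can recover $z_k$ from the token while the stream reveals nothing. At the start of round $k\ge1$, the agents of group $k$ privately observe $z_{k-1}$.

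If $\omega=0$, the initiator earns $(1+z_0z_L)/2$ in every round after $L$. If $\omega=(k,j)$, that agent earns $(1+z_k)/2$ in every round after $k$. All other rewards are zero.

**Responses of the groups.** Only two kinds of decisions affect the decision maker's reward:

- the initiator's action in round $0$, when $\omega=0$;
- the action of $(k,j)$ in round $k$, when it knows that $\omega\in\{0,(k,j)\}$.

We prescribe uniform play at all other decisions, where it is the logit response.

Write $m_k=\mathbb E[z_k\mid\omega=0]$. After seeing $z_{k-1}=z$, agent $(k,j)$ assigns to $\omega=(k,j)$ the probability
$$\frac{1/2}{1/2+(1+zm_{k-1})/2}=\frac1{2+zm_{k-1}}.$$
Its logit response has mean $\mu_z=\tanh\big(\lambda/(2+zm_{k-1})\big)$. After overwriting, the mean is $(\mu_z-\bar\mu)/(1+\bar\mu)$. Therefore
$$\mathbb E[z_k\mid z_{k-1}=z,\ \omega=0]=M_n\Big(\frac{z(\bar\mu-\mu_z)}{1+\bar\mu}\Big).$$
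In this way $m_0\in[0,1]$ determines the responses of all groups, recursively and continuously.

For $m\in[0,1]$ we have $z\big(\frac12-\frac1{2+zm}\big)\ge m/6$. Also $\tanh'\ge0.41$ on $[0,1]$, and $1+\bar\mu\le3/2$. The argument of $M_n$ is thus at least $\lambda m_{k-1}/25$. By (7), for both values of $z$,
$$\mathbb E[z_k\mid z_{k-1}=z,\ \omega=0]\ge\min\{\tfrac14,\,4m_{k-1}\}.\tag{8}$$

**Closing the loop.** The initiator's logit response has mean
$$\Phi(m_0)=\tanh\Big(\frac{\gamma^L\lambda}2\sum_{z=\pm1}\mathbb E[z_L\mid z_0=z,\ \omega=0]\Big).$$
Every fixed point of $\Phi$ gives an HQRE. If $m_0=0$, all the conditional means vanish, so $\Phi(0)=0$.

Given $\omega=0$, the sequence $(z_k)$ is a Markov chain. For $0<m_0\le4^{-L-1}$, iterating (8) shows that both conditional expectations are at least $4^Lm_0$. Since $\gamma\ge1/2$,
$$\Phi(m_0)\ge\tanh(2^L\lambda m_0).$$
As $2^L\lambda>1$, we have $\Phi(m_0)>m_0$ for small positive $m_0$. Since $\Phi(1)<1$, there is a second fixed point in $(0,1)$. Finally, $n$ is of order $N/\log N$, which gives the stated temperature. ∎
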